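# Sharp Limits on Cost Functions for the Group-Theoretic Mean and Covariance on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the group-theoretic mean and covariance of a concentrated distribution on a Lie group minimize an expected loss. Ye and Chirikjian use this property of the mean on $SO(3)$ to evaluate their Bayesian fusion method. We first consider smooth nondegenerate losses that score the mean alone. For distributions of spread $\sigma$, the smallest attainable worst-case gap between the minimizer and the mean is zero, of order $\sigma^3$, or of order $\sigma^2$, and we classify the Lie algebras in each case. The groups $SO(3)$, $SE(2)$ and $SE(3)$ represent the three cases. Then we allow a smooth nondegenerate loss to score finitely many auxiliary statistics. The mean can be recovered exactly if and only if the Lie algebra is the direct sum of a compact and a nilpotent one. The mean and covariance together can be recovered if and only if it is nilpotent, which excludes $SO(3)$. All results are local on the group.

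## I. Introduction

In Bayesian filtering, an update rule is commonly judged by averaging a loss over simulated trials. In Euclidean space this is justified by the identities

$$
\mu=\arg\min_a\langle|x-a|^2\rangle,\qquad
(\mu,\Sigma)=\arg\min_{a,S}\big\langle\log\det S+(x-a)^TS^{-1}(x-a)\big\rangle,
$$

where $\langle\cdot\rangle$ denotes expectation and $\Sigma$ is nonsingular. Applied to the posterior, they say that the exact moments receive the best score.

On a Lie group, the group-theoretic mean is defined by the equation $\langle\log(\mu^{-1}g)\rangle=0$, so it need not minimize anything. Ye and Chirikjian [1] derive fitting, propagation and fusion formulas for this mean and its covariance. They evaluate an estimator $\hat\mu(g_z)$, based on an observation $g_z$, by two costs [1, Theorem 8]:

$$
c_1=\big|\mathbb E\log(\hat\mu^{-1}g)\big|^2,\qquad c_2=\mathbb E\big|\log(\hat\mu^{-1}g)\big|^2 .
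$$

The first vanishes at the posterior mean, but it also vanishes at the estimator that always returns the prior mean. The second singles out the posterior mean on $SO(3)$. This paper finds how far that property extends when the squared logarithm may be replaced by another loss.

Earlier work concerns particular losses. The mean is a Riemannian center of mass when the group has a bi-invariant Riemannian metric, which $SE(2)$ and $SE(3)$ lack [2], [3]. Khan, Ye and Chirikjian [4] determine when it minimizes a cost of least-squares type. Diatta, Manga and Sy [5] realize it as a Riemannian mean on two-step nilpotent groups using Cartan–Schouten metrics. Clausel et al. [6] compute it from polynomial expectations on free nilpotent groups. They also raise its relation to Bayes estimators and elicitation [6, Remark 9]. The exact constructions below rest on these known facts. Our main concern is the converse, for losses of unrestricted form.

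We use two existing tools. A statistic that minimizes an expected loss is called *elicitable*, and Osband's principle expresses the gradient of such a loss through the equations defining the statistic [7], [8]. Recovery from auxiliary statistics is studied as *elicitation complexity* [9], [10]. In information geometry, a loss induces a metric and a connection related by the Codazzi equation [11]. We combine these tools with the structure of the Lie algebra and the poles of the inverse Jacobian of the exponential map.

*Contributions*: i) For every matrix Lie group, we find the best order to which the minimizer of a smooth nondegenerate loss for the mean can match the mean. ii) We show that continuous losses give no further exact cases. iii) For smooth nondegenerate losses, we classify the groups on which the mean, or the mean and covariance, can be recovered with or without auxiliary statistics.

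## II. Background

Let $G$ be an $N$-dimensional real matrix Lie group, not necessarily unimodular. We identify its Lie algebra $\mathfrak g$ with $\mathbb R^N$ and write $x=\log(\mu^{-1}g)$. For standard structure theory we refer to [12], [13].

The inverse left Jacobian is

$$
J_l^{-1}(x)=I-\tfrac12ad_x+K(x),\qquad K(x)=k(ad_x),\qquad k(s)=\tfrac s2\coth\tfrac s2-1. \tag{1}
$$

The function $k(s)=s^2/12+O(s^4)$ is even. Its poles are simple and are the points of $2\pi i\mathbb Z\setminus\{0\}$.

If $\mu$ moves along $\mu\exp(\tau z)$ with $g$ fixed, a function $\varphi(x)$ changes at the rate

$$
E_z\varphi=-D\varphi(x)\,J_l^{-1}(x)z. \tag{2}
$$

This is the left Lie derivative, and $[E_y,E_z]=E_{[y,z]}$. On the line $x=tH$, the operator $E_H$ is $-d/dt$. We write $\mathcal U\varphi$ for the span of $\varphi$ and all its iterated Lie derivatives.

All distributions are supported in $\Omega=\exp\{|x|\le\rho\}$. We take $\rho$ small enough that $\epsilon\mapsto\epsilon+\log(\exp(-\epsilon)g)$ is $\frac12$-Lipschitz on $|\epsilon|\le2\rho$ for every $g\in\Omega$. By contraction, each distribution has a unique mean $\mu=\exp\epsilon$ in that range, and $|\epsilon|\le2|\langle\log g\rangle|$. Its covariance is $\Sigma=\langle xx^T\rangle$. We also require that $J_l^{-1}$ be analytic, with $\|J_l^{-1}-I\|\le\frac12$, on a ball containing every $x$ that occurs.

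The lower bounds hold for every such $\rho$, and the constructions hold for all sufficiently small $\rho$. Left translation moves both to any point of $G$.

**Definition 1.** The class $\mathcal C_\infty$ consists of the Lie algebras $\mathfrak k\oplus\mathfrak n$, where $\mathfrak k$ is compact semisimple and $[\mathfrak n,[\mathfrak n,\mathfrak n]]=0$. The class $\mathcal C_3$ consists of the Lie algebras isomorphic to a subalgebra of

$$
\mathfrak c\oplus\mathfrak{sl}(2,\mathbb R)^a\oplus\mathfrak{se}(2)^b,\qquad \mathfrak c\in\mathcal C_\infty .
$$

Any summand may be zero.

## III. Losses for the Mean on Lie Groups

**Definition 2.** A *regular loss* is a smooth function $\ell(\mu,g)$ on a neighborhood of $\Omega\times\Omega$ such that $\ell(\cdot,g)$ has a nondegenerate local minimum at $\mu=g$.

The loss $|x|^2$ used in $c_2$ is regular. For any regular loss, define $u$ by

$$
u(\mu,x)\cdot z=-\frac d{d\tau}\Big|_{\tau=0}\ell\big(\mu\exp(\tau z),\mu\exp x\big),
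$$

and expand it as

$$
u(\mu,x)=W(\mu)x+Q_\mu(x)+C_\mu(x)+O(|x|^4), \tag{3}
$$

with $Q_\mu$ quadratic and $C_\mu$ cubic. By (2), $W(\mu)$ is the Hessian of $\ell(\cdot,\mu)$ at $\mu$, so it is symmetric positive definite. We write $W(y,z)=y^TWz$. The *condition number* of the loss is

$$
\kappa=\max_\Omega\lambda_{\max}(W)\big/\min_\Omega\lambda_{\min}(W).
$$

**Definition 3.** A *concentrating family* at an interior point $\mu$ of $\Omega$ consists of distributions of $g=\mu_\sigma\exp x$ such that $\langle x\rangle=0$ and, as $\sigma\to0$, $\mu_\sigma\to\mu$ and $\langle|x|^4\rangle=O(\sigma^4)$.

For such a family, $\epsilon\mapsto\langle\ell(\mu_\sigma\exp\epsilon,g)\rangle$ converges in $C^2$ to $\ell(\mu\exp\epsilon,\mu)$ near $0$. For small $\sigma$ it therefore has a unique minimizer $\beta_\sigma$ in a fixed small ball, and $\beta_\sigma\to0$. We call $\beta_\sigma$ the *bias* of the loss. The gradient at $0$ is $-\langle u\rangle$, so

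$$
\beta_\sigma=\big(W(\mu)^{-1}+o(1)\big)\langle u(\mu_\sigma,x)\rangle. \tag{4}
$$

**Theorem 1.** There is a constant $c>0$, depending only on $G$, the norm and $\Omega$, for which the following hold.

i) If $\mathfrak g\in\mathcal C_\infty$, some regular loss has zero bias for every concentrating family.

ii) If $\mathfrak g\in\mathcal C_3\setminus\mathcal C_\infty$, some regular loss has bias $O(\sigma^3)$ for every concentrating family, and zero bias when $x$ is symmetrically distributed. Every regular loss has a concentrating family with $\langle|x|^2\rangle=\sigma^2$ and

$$
\liminf_{\sigma\to0}|\beta_\sigma|/\sigma^3\ge c/\kappa .
$$

iii) If $\mathfrak g\notin\mathcal C_3$, every regular loss has bias $O(\sigma^2)$, and none does better. For each regular loss there are a point $\mu$ and a positive definite $P$ of trace one such that

$$
\liminf_{\sigma\to0}|\beta_\sigma|/\sigma^2\ge c/\kappa
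$$

for every concentrating family at $\mu$ with $\langle xx^T\rangle/\sigma^2\to P$. This includes $x\sim\mathcal N(0,\sigma^2P)$ conditioned on a small ball.

The proof uses two linear maps on symmetric matrices:

$$
\begin{aligned}
\Phi(W)(x,y,z,w)&=W(z,[[x,y],w])+W(x,[[y,z],w])+W(y,[[z,x],w]),\\
\Psi(W)(x,y,z)&=W(ad_x^2y,z)-W(y,ad_x^2z).
\end{aligned}
$$

**Lemma 1.1.** For a regular loss, $\Phi(W(\mu))$ is a fixed linear function of $Q_\mu$ and its first Lie derivatives in $\mu$. If $Q\equiv0$, then $\Psi(W(\mu))$ is a fixed linear function of $C_\mu$.

*Proof.* Let $\partial_y$ differentiate in $\mu$ along the left-invariant field $y$ with $x$ fixed. The derivative with $g$ fixed is $\mathcal D_y=\partial_y+E_y$. Since $\mathcal D_z\ell=-u\cdot z$, the commutator of two derivatives gives

$$
(\mathcal D_yu)\cdot z-(\mathcal D_zu)\cdot y=u\cdot[y,z]. \tag{5}
$$

By (1)–(3), the part of $\mathcal D_yu$ that is linear in $x$ is

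$$
(\partial_yW)x+\tfrac12W[x,y]-DQ(x)y.
$$

Let $\nabla_yz=\frac12[y,z]$ be the torsion-free Cartan connection. The linear part of (5) then reads

$$
(\nabla_yW)(z,x)-(\nabla_zW)(y,x)=z\cdot DQ(x)y-y\cdot DQ(x)z. \tag{6}
$$

The left side is the covariant exterior derivative $d^\nabla W$ of $W$, viewed as a covector-valued one-form. The curvature is $R(y,z)w=-\frac14[[y,z],w]$, so $d^\nabla d^\nabla W=\frac14\Phi(W)$. Applying $d^\nabla$ to (6) proves the first claim.

If $Q\equiv0$, the quadratic part of $\mathcal D_yu$ is $-\frac1{12}Wad_x^2y-DC(x)y$. The quadratic part of (5) is then

$$
\tfrac1{12}\Psi(W)(x,y,z)=y\cdot DC(x)z-z\cdot DC(x)y. \qquad\blacksquare
$$

**Lemma 1.2.** Let $W$ be positive definite. If $\Psi(W)=0$, then $\mathfrak g\in\mathcal C_\infty$. If $\Phi(W)=0$, then $\mathfrak g\in\mathcal C_3$.

*Proof.* See Appendix A and Appendix B. ∎

*Proof of Theorem 1.* We begin with the upper bounds. By (3) and (4), the bias is always $O(\sigma^2)$. It vanishes if $u$ is linear in $x$. If $u$ is odd in $x$, the bias is $O(\sigma^3)$ and vanishes for symmetric distributions.

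Regularity, linearity and oddness are preserved when losses are added over a direct product or restricted to a local subgroup. It remains to treat the summands in Definition 1.

On a compact algebra, take $\ell=\frac12|x|^2$ with an invariant inner product. Then $u=J_l^{-T}(x)x=x$.

On a two-step nilpotent algebra, take $\ell=\frac12|a-\epsilon|^2$, where $a=\log g$ and $\epsilon=\log\mu$. Its gradient is linear in $a-\epsilon$. Since $x=(I-\frac12ad_\epsilon)(a-\epsilon)$, it is linear in $x$.

For $\mathfrak{sl}(2,\mathbb R)$ use the defining representation. For $\mathfrak{se}(2)$ use the matrices $\left(\begin{smallmatrix}i\theta&t\\0&-i\theta\end{smallmatrix}\right)$ with $\theta\in\mathbb R$ and $t\in\mathbb C$. In both cases the square of each element of $\mathfrak g$ is a real multiple of $I$. Hence $\mathbb RI\oplus\mathfrak g$ is an associative algebra, and

$$
\exp x=f_0(x)I+f_1(x)x
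$$

with even scalar functions $f_0,f_1$. Decompose $g=\gamma(g)I+v(g)$ with $v(g)\in\mathfrak g$, and set

$$
\ell(\mu,g)=\gamma(g)\left|\frac{v(\mu)}{\gamma(\mu)}-\frac{v(g)}{\gamma(g)}\right|^2. \tag{7}
$$

This loss is regular because $v/\gamma$ is a chart near the identity. Its gradient in $\mu$ is linear in the matrix $g$ and vanishes at $g=\mu$. Substituting $g=f_0(x)\mu+f_1(x)\mu x$ shows that $u$ is $f_1(x)$ times a linear function of $x$, so it is odd.

We turn to the lower bounds and put $\lambda=\min_\Omega\lambda_{\min}(W)$. Constants below do not depend on the loss.

Suppose $\mathfrak g\notin\mathcal C_3$. Let $\bar W$ be the average of $W(\mu)$ against a fixed smooth density supported in the interior of $\Omega$. Lemma 1.1 and integration by parts give

$$
|\Phi(\bar W)|\le b_1\max_\mu|Q_\mu|,
$$

where the maximum is over that support. By Lemma 1.2, $\ker\Phi$ contains no positive definite matrix. The operator-norm distance from $\bar W$ to $\ker\Phi$ is therefore at least $\lambda$, which gives $|\Phi(\bar W)|\ge b_2\lambda$.

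Thus $|Q_\mu(e)|\ge b_3\lambda$ for some interior $\mu$ and some unit vector $e$. Choose a positive definite $P$ of trace one close to $ee^T$. Every family in iii) then has $|\langle u\rangle|\ge\frac12b_3\lambda\sigma^2$ for small $\sigma$, and (4) gives the bound.

Finally suppose $\mathfrak g\notin\mathcal C_\infty$. If $Q\not\equiv0$ on $\Omega$, some family has bias of exact order $\sigma^2$, and the limit in ii) is infinite. If $Q\equiv0$, the same distance argument applied to $\Psi(W(\mu))$ gives a unit vector $e$ with $|C_\mu(e)|\ge b_4\lambda$. Take $x=\sigma\chi e$, where $\chi$ is a bounded scalar with first three moments $0,1,1$. Then $\langle u\rangle=\sigma^3C_\mu(e)+O(\sigma^4)$, and (4) applies. ∎

*Remark*: The minimizer of (7) is the normalized linear average familiar for quaternions and dual quaternions [14], [15]. The loss is not left-invariant, and this cannot be avoided. If $W$ is constant and $Q\equiv0$, then (6) with $x=y$ gives $W(y,[y,z])=0$, so $W$ is an invariant inner product. In particular, the loss in $c_2$ has worst-case bias of order $\sigma^2$ on $SE(2)$.

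Exactness cannot be gained by giving up smoothness or nondegeneracy.

**Corollary 1.1.** Suppose $\ell(\mu,g)$ is continuous, and the mean uniquely minimizes $\langle\ell(\cdot,g)\rangle$ for every finitely supported distribution on $\Omega$. Then $\mathfrak g\in\mathcal C_\infty$.

*Proof.* Choose $g_0,\dots,g_N$ so that, for $\mu$ near the identity, the vectors $x_i=\log(\mu^{-1}g_i)$ form a simplex with $0$ in its interior. Let $g_{N+1}=g$ be arbitrary. Take smooth probability weights $p_i(\mu)$ with $\sum p_ix_i=0$. Then

$$
h(\mu)=\sum_ip_i(\mu)\ell(\mu,g_i)=\min_\nu\sum_ip_i(\mu)\ell(\nu,g_i).
$$

The difference $h(\mu')-h(\mu)$ lies between the values of $\sum(p_i(\mu')-p_i(\mu))\ell(\nu,g_i)$ at $\nu=\mu'$ and $\nu=\mu$. So $h$ is $C^1$ with $dh=\sum\ell(\cdot,g_i)\,dp_i$. Equivalently, $\sum p_i\,d\ell(\cdot,g_i)=0$ in the sense of distributions.

With $p_{N+1}=0$, this gives a matrix $W$ of distributions such that the negative gradient of $\ell(\cdot,g_i)$ is $Wx_i$ for $i\le N$. With $p_{N+1}$ small and positive, it gives the same formula for $g$.

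Average $\ell(a\mu,ag)$ over $a$ against a smooth density supported near the identity. Since $x$ is unchanged by this translation, the resulting loss $\tilde\ell$ has negative gradient $\tilde W(\mu)x$ with $\tilde W$ smooth. It is minimized at $\mu=g$, so $\tilde W$ is positive semidefinite. This holds for every such density, so $W$ is a positive semidefinite matrix of measures.

Choose the density positive at the identity. If $\tilde W(I)z=0$ with $z\ne0$, then $Wz=0$ near the identity. This makes $\ell(\exp(\tau z),I)$ constant for small $\tau$, contrary to uniqueness. Hence $\tilde\ell(\mu,g)-\tilde\ell(I,g)$ is a regular loss with zero bias on a smaller neighborhood, and Theorem 1 applies. ∎

## IV. Covariance and Auxiliary Statistics on Lie Groups

A filter reports more than a mean, and a loss may score the whole report. Section A defines this setting and derives a closure property of the gradient of the loss. Section B uses it to classify the groups.

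### A. A Closure Property

**Definition 4.** Let $p_0$ be a continuous positive density on $\Omega$. Let $\ell(q,g)$ be smooth, with the report $q$ in an open subset of $\mathbb R^n$. Suppose its $p_0$-expectation has a nondegenerate local minimum. For continuous densities $p$ uniformly close to $p_0$, let $q(p)$ be the nearby minimizer given by the implicit function theorem.

The loss *recovers the mean* near $p_0$ if $\mu(p)=\pi(q(p))$ for some smooth map $\pi$ and all such $p$. It *recovers the mean and covariance* if $\Sigma(p)$ is also a function of $q(p)$.

Assume that $\ell$ recovers the mean, and put $x=\log(\pi(q)^{-1}g)$. Let $V_q$ be the span of the functions $\partial\ell(q,\cdot)/\partial q_i$. Let $\mathcal V_q$ be the space of analytic functions $\varphi(x)$ that lie in $V_q+\mathbb R$ as functions of $g$. Then

$$
\dim\mathcal V_q\le n+1. \tag{8}
$$

A *section* over a submanifold $M$ of reports is a smooth map $q\mapsto\varphi_q\in\mathcal V_q$ with values in a fixed finite-dimensional space of analytic functions. Linear combinations of sections with smooth coefficients are sections. For a vector field $Y$ on $M$, we write $Y\varphi$ for the derivative of this map with $x$ fixed.

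**Lemma 2.1.** There is a submanifold $M$, each point of which is $q(p)$ for some $p$, with the following properties.

i) Every affine function of $x$ is a section. If the covariance is recovered, so is every quadratic polynomial.

ii) Each section $\varphi$ determines, linearly, a vector field $Y_\varphi$ on $M$ and a smooth map $Z_\varphi:M\to\mathfrak g$. For any two sections, the following is a section:

$$
\{\varphi,\psi\}=E_{Z_\varphi}\psi-E_{Z_\psi}\varphi+Y_\varphi\psi-Y_\psi\varphi. \tag{9}
$$

iii) Define the matrix $A(q)$ by $Z_{\xi\cdot x}=A\xi$. Then $S=\langle J_l^{-1}\rangle_pA$ is symmetric positive definite.

*Proof.* Let $\mathcal H$ be the Hessian of the expected loss at $q(p)$. For a perturbation $\nu$ with zero integral,

$$
dq_p(\nu)=-\mathcal H^{-1}\int\nabla_q\ell\;\nu.
$$

The functions in $V_{q(p)}$ have zero $p$-expectation, so none is a nonzero constant. Hence $dq_p$ has rank $\dim V_{q(p)}$.

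Choose a density near $p_0$ where this rank takes its largest value $d$. Take a small $d$-dimensional affine slice through it on which $q$ is an embedding, and let $M$ be the image. Then $T_qM$ is the image of $dq_p$ throughout the slice. For $Y=dq_p(\nu)$ we have $\int(Y\ell)\nu=-\mathcal H(Y,Y)$. So $Y\mapsto Y\ell$ is injective, and it is an isomorphism from $T_qM$ to $V_q$.

If $\nu$ is orthogonal to $1$ and $V_q$, then $q(p+\tau\nu)=q(p)$ for small $\tau$. The mean is unchanged, so $\int x\nu=0$. By linear algebra, $x_i\in V_q+\mathbb R$. The same argument applies to $x_ix_j$ when the covariance is recovered. This proves i).

For a section $\varphi$, there are a unique smooth vector field $Y_\varphi$ and function $c_\varphi$ on $M$ with

$$
Y_\varphi\ell=c_\varphi(q)-\varphi_q(x).
$$

Put $Z_\varphi=\pi^{-1}Y_\varphi\pi$. By (2), $[Y_\varphi,Y_\psi]\ell$ equals $-\{\varphi,\psi\}$ plus a function of $q$. This proves ii).

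At the critical point $q(p)$,

$$
\mathcal H(Y_{\xi\cdot x},Y_{\eta\cdot x})=\langle Y_{\xi\cdot x}Y_{\eta\cdot x}\ell\rangle=\eta\cdot\langle J_l^{-1}\rangle A\xi.
$$

Since $Y_{\xi\cdot x}\ne0$ for $\xi\ne0$, this proves iii). ∎

*Remark*: Lemma 2.1, the bound (8) and the estimate $\|J_l^{-1}-I\|\le\frac12$ pass to every quotient $\mathfrak g/\mathfrak i$. One keeps the sections that depend only on $x$ modulo $\mathfrak i$, reduces $Z_\varphi$ modulo $\mathfrak i$, and restricts $S$ to $\mathfrak i^\perp$. The obstructions below use only these properties.

**Lemma 2.2.** Let $\mathfrak i$ be an ideal, possibly zero. Let $\mathcal W\subset\mathcal W'$ be spaces of analytic functions stable under all $E_z$. Suppose that $\xi\cdot x\in\mathcal W$ for $\xi\in\mathfrak i^\perp$, and that $E_v\mathcal W'\subset\mathcal W$ for $v\in\mathfrak i$. If $\psi\in\mathcal W'$ is a section independent of $q$, then $\mathcal U\psi$ is finite-dimensional modulo $\mathcal W$.

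*Proof.* If $\xi\in\mathfrak i^\perp$ and $A\xi\in\mathfrak i$, then $S\xi\in\mathfrak i$. This gives $\xi^TS\xi=0$, so $\xi=0$. Thus $A$ maps $\mathfrak i^\perp$ isomorphically onto $\mathfrak g/\mathfrak i$.

Suppose a section $\varphi$ is congruent modulo $\mathcal W$ to a fixed $f\in\mathcal U\psi$. For $\xi\in\mathfrak i^\perp$, formula (9) gives

$$
\{\xi\cdot x,\varphi\}\equiv E_{A\xi}f\pmod{\mathcal W}.
$$

For any $H\in\mathfrak g$, a combination of these sections with smooth coefficients is therefore congruent to $E_Hf$. By induction, every element of $\mathcal U\psi$ is congruent to a section. Now apply (8). ∎

### B. Classification

**Theorem 2.** Fix any continuous positive density $p_0$ on $\Omega$. In the sense of Definition 4, some loss recovers near $p_0$:

i) the mean with $n=N$, if and only if $\mathfrak g\in\mathcal C_\infty$;

ii) the mean with some finite $n$, if and only if $\mathfrak g$ is the direct sum of a compact semisimple and a nilpotent Lie algebra;

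iii) the mean and covariance with $n=N+N(N+1)/2$, if and only if $[\mathfrak g,[\mathfrak g,\mathfrak g]]=0$;

iv) the mean and covariance with some finite $n$, if and only if $\mathfrak g$ is nilpotent.

*Proof.* We first construct the losses. For i), use the exact losses of Theorem 1.

On a nilpotent algebra, $\log(\exp(-\epsilon)\exp a)$ is a polynomial. By the implicit function theorem, the mean and covariance are smooth functions of finitely many moments of $a=\log g$. A squared Euclidean loss recovers those moments. This gives iv), and adding the exact loss on a compact summand gives ii).

In the two-step case, $\epsilon=\langle a\rangle$ and $x=(I-\frac12ad_\epsilon)(a-\epsilon)$. The first and second moments therefore suffice, which gives iii).

For the converses we use the following observation, at any point of $M$:

$$
K(x)A\text{ is symmetric for all }x\quad\Longrightarrow\quad\mathfrak g\in\mathcal C_\infty. \tag{10}
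$$

Indeed, $\langle x\rangle=0$ gives $S=A+\langle K\rangle A$, so $A$ is symmetric. Since $\|\langle K\rangle\|\le\frac12$, the symmetric matrices $(I+\tau\langle K\rangle)A$ are invertible for $0\le\tau\le1$. Hence $A$ is positive definite, like $S$. The quadratic term of $K$ shows that $\Psi(A^{-1})=0$, and Lemma 1.2 proves (10).

We also use the sections

$$
\psi_{\xi\eta}=\{\xi\cdot x,\eta\cdot x\}=\xi\cdot J_l^{-1}(x)A\eta-\eta\cdot J_l^{-1}(x)A\xi. \tag{11}
$$

*Necessity in i).* By (8), every section is affine. The terms of degree at least two in (11) must vanish, so (10) applies.

*Necessity in iii).* By (8), every section has degree at most two. Let $\varphi$ be a quadratic form. Since $J_l^{-1}$ has no cubic term, the cubic part of $\{\xi\cdot x,\varphi\}$ is

$$
-\tfrac1{12}D\varphi(x)\,ad_x^2A\xi.
$$

This vanishes for all $\varphi$ and $\xi$, and $A$ is invertible, so $ad_x^2=0$ for all $x$. Thus $[x,[y,z]]$ is alternating, and the Jacobi identity gives $3[x,[y,z]]=0$.

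*Necessity in ii), the radical.* Let $\mathfrak i$ be an abelian ideal, and put

$$
\mathcal W=\{f:E_vf=0\ \ \forall v\in\mathfrak i\},\qquad
\mathcal W'=\{f:E_vf\in\mathcal W\ \ \forall v\in\mathfrak i\}.
$$

Both spaces are stable under Lie derivatives because $\mathfrak i$ is an ideal. For $v\in\mathfrak i$, the vector $E_vx=-J_l^{-1}(x)v$ lies in $\mathfrak i$ and depends only on $x$ modulo $\mathfrak i$. So Lemma 2.2 applies to each coordinate $x_j$.

It follows that the span $\mathcal F$ of all $E_vf$, with $v\in\mathfrak i$ and $f\in\sum_j\mathcal Ux_j$, is finite-dimensional. It is also stable under Lie derivatives. For $f\in\mathcal F$, the function $f(tH)=(e^{-tE_H}f)(0)$ is therefore entire in $t$.

In particular, $J_l^{-1}(tH)|_{\mathfrak i}$ is entire. By (1), a nonzero eigenvalue of $ad_H|_{\mathfrak i}$ would produce a pole. Hence every $ad_H$ is nilpotent on $\mathfrak i$.

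Apply this in the quotients of $\mathfrak g$ by the terms of the derived series of its radical $\mathfrak r$. Every $ad_H$ is then nilpotent on $\mathfrak r$. By Engel's theorem, $\mathfrak r$ is nilpotent and a Levi factor $\mathfrak s$ acts trivially on it. Thus $\mathfrak g=\mathfrak s\oplus\mathfrak r$.

*Necessity in ii), the simple factors.* Passing to a quotient, assume $\mathfrak g$ is simple. Let $\mathcal J$ be the span of the entries of $J_l^{-1}$. Fix $H$ with $ad_H$ diagonalizable over $\mathbb C$, and define sections

$$
\psi^{(0)}=\psi_{\xi\eta},\qquad \psi^{(j+1)}=\sum_a(A^{-1}H)_a\{x_a,\psi^{(j)}\}.
$$

The section $\psi^{(0)}$ takes values in $\mathcal J$, and $E_zx_a\in\mathcal J$ for all $z$. So (9) gives, by induction,

$$
\psi^{(j)}\in E_H^j\psi^{(0)}+\sum_{i<j}E_H^i\mathcal J.
$$

Fix $q$ and restrict to $x=tH$. There $E_H=-d/dt$, and the elements of $\mathcal J$ are meromorphic with simple poles. If $\psi^{(0)}(tH)$ had a pole, then $\psi^{(j)}(tH)$ would have a pole of order exactly $j+1$ at the same point. These functions would be linearly independent, contrary to (8).

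So $\psi^{(0)}(tH)$ has no poles. By (1), it is an affine function of $t$ plus $\sum m_\lambda k(t\lambda)$, with one term for each pair $\pm\lambda$ of nonzero eigenvalues of $ad_H$. If some $m_\lambda\ne0$, choose such a $\lambda$ of largest modulus. No other term can cancel its pole at $t=2\pi i/\lambda$. Hence all $m_\lambda$ vanish, and $K(tH)A$ is symmetric.

The admissible $H$ are dense in a simple Lie algebra. Thus (10) applies, and $\mathfrak g$ is compact.

*Necessity in iv).* By ii), it remains to exclude a compact simple quotient. In that quotient, apply Lemma 2.2 with $\mathfrak i=0$, $\mathcal W=\sum_j\mathcal Ux_j$, and $\mathcal W'$ the space of all analytic functions. Every quadratic form $\psi$ would then have $\mathcal U\psi$ finite-dimensional modulo $\mathcal W$. Appendix C gives a quadratic form for which this fails. ∎

## V. Examples

### A. Common State Spaces

Losses with odd $u$ have $Q\equiv0$, so every algebra in $\mathcal C_3$ has a positive definite solution of $\Phi(W)=0$. Appendix B therefore supplies tests for membership. For example, $\mathfrak{se}(3)\notin\mathcal C_3$ because its translations form an abelian ideal on which $[\mathfrak g,\mathfrak g]$ acts nontrivially.

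The second column below comes from Theorem 1. The last two come from Theorem 2, with any finite report size allowed.

| Group | Best worst-case bias | Mean recoverable | Mean and covariance recoverable |
|---|---|---|---|
| $\mathbb R^N$, Heisenberg | $0$ | yes | yes |
| $SO(d)$, $d\ge3$ | $0$ | yes | no |
| $SE(2)$, $SL(2,\mathbb R)$ | $\sigma^3$ | no | no |
| Nilpotent of step $\ge3$ | $\sigma^2$ | yes | yes |
| $SE(d)$, $SL(d,\mathbb R)$, $d\ge3$ | $\sigma^2$ | no | no |

### B. Bayesian Fusion

The second-order lower bound already occurs in the state measurement model of [1],

$$
g=\mu\exp a,\qquad g_z=g\exp r.
$$

Let $a$ and $r$ be independent, each with distribution $\mathcal N(0,2\sigma^2P)$ conditioned on a fixed small ball.

**Corollary 1.2.** Suppose $\mathfrak g\notin\mathcal C_3$. Given a regular loss, choose $\mu$ and $P$ as in Theorem 1 iii). For every fixed $\zeta\in\mathbb R^N$, the posterior given $g_z=\mu\exp(\sigma\zeta)$ satisfies

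$$
\liminf_{\sigma\to0}|\beta_\sigma|/\sigma^2\ge c/\kappa.
$$

*Proof.* Put $a=\sigma y$. For fixed $y$, the noise is $r=\sigma(\zeta-y)+O(\sigma^2)$. The posterior density of $y$ therefore converges pointwise to that of $\mathcal N(\zeta/2,P)$. It is dominated by a multiple of the Gaussian prior density, so all moments converge.

Write the posterior mean as $\mu\exp\epsilon$. The contraction bound gives $\epsilon=O(\sigma)$. Since

$$
\log(\exp(-\epsilon)\exp a)=a-\epsilon+O(|\epsilon||a|),
$$

we have $\epsilon=\langle a\rangle+O(\sigma^2)$. The posteriors thus form a concentrating family with $\langle xx^T\rangle/\sigma^2\to P$. ∎

*Remark*: In this regime, the modification of the mean in [1, Corollary 8.2] is $O(\sigma^3)$. On $SE(3)$, every regular loss therefore has a fusion problem in which its preferred estimate is asymptotically farther from the exact posterior mean than the size of that modification.

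## VI. Conclusions & Future Work

This paper determines the local extent of the minimizer property used in [1]. With a suitable loss it holds exactly on sums of compact and two-step nilpotent Lie algebras. It holds up to a third-order error on subalgebras of sums of these with copies of $\mathfrak{sl}(2,\mathbb R)$ and $\mathfrak{se}(2)$. On all other groups, including $SE(3)$, no regular loss improves on the second-order error of the squared logarithm. For smooth nondegenerate losses, finitely many auxiliary statistics restore exactness only on nilpotent summands, and they never recover both the mean and covariance on $SO(3)$.

Theorem 1 concerns a fixed loss that scores only the mean, and its lower bounds depend on the condition number of that loss. We do not know how far the smoothness and nondegeneracy assumptions in Theorem 2 can be weakened. Costs that couple several samples from the same posterior are also outside these results.

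## VII. Appendix

### A. Proof of Lemma 1.2 for $\Psi$

Put $B(a,b)=ad_aad_b+ad_bad_a$. If $\Psi(W)=0$, these operators are self-adjoint for $W$. Polarizing $ad_x^2x=0$ and using the Jacobi identity give

$$
B(a,b)c+B(b,c)a+B(c,a)b=0,\qquad B(y,w)x-B(x,w)y=3[[x,y],w].
$$

For an ordering $a,b,c,d$ of four vectors $x,y,z,w$, let $t_{ab}=W(B(a,b)c,d)$. The first identity says that $t_{ab}+t_{bc}+t_{ca}=0$ for each triple. Adding the relations for $abc$ and $abd$, and subtracting those for $acd$ and $bcd$, gives $t_{ab}=t_{cd}$. Hence

$$
3W([[x,y],w],z)=t_{yw}-t_{xw}=t_{xz}-t_{yz}=-3W([[x,y],z],w).
$$

So $[\mathfrak g,\mathfrak g]$ acts by skew operators. This is the curvature condition satisfied by a Cartan–Schouten metric, the subject of [5].

Let $\mathfrak r$ be the radical and $\mathfrak s$ a Levi factor. The algebra $\mathfrak s$ acts faithfully by skew operators, so it is compact. Elements of $[\mathfrak g,\mathfrak r]$ act by operators that are both skew and nilpotent, so they are central. Therefore $[\mathfrak r,[\mathfrak r,\mathfrak r]]=0$ and $[\mathfrak s,\mathfrak r]=[\mathfrak s,[\mathfrak s,\mathfrak r]]=0$. ∎

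### B. Proof of Lemma 1.2 for $\Phi$

Every subalgebra $\mathfrak b$ inherits the identity $\Phi(W)=0$. Write $\mathfrak b^3=[[\mathfrak b,\mathfrak b],\mathfrak b]$. We record four consequences.

(a) *The center of $\mathfrak b$ meets $\mathfrak b^3$ trivially.* Taking $z$ central shows that $z$ is orthogonal to $\mathfrak b^3$. In particular, nilpotent subalgebras have step at most two.

(b) *If $V$ is an abelian ideal of $\mathfrak b$, then $[[\mathfrak b,\mathfrak b],V]=0$.* Take $z,w\in V$. Only the first term of $\Phi$ remains, so $[[x,y],w]\in V$ is orthogonal to $V$.

(c) *For such $V$ and $x\in\mathfrak b$, the operator $ad_x^2|_V$ is self-adjoint.* Take $y,z\in V$ and $w=x$.

(d) *A nilpotent ideal $\mathfrak n$ of $\mathfrak b$ commutes with $\mathfrak n\cap\mathfrak b^3$.* Take $x,y\in\mathfrak n$ and $z\in[\mathfrak n,\mathfrak n]$. By (a), only the first term remains, and it shows that $[\mathfrak n,\mathfrak n]$ is central in $\mathfrak b$. Thus $[\mathfrak n,\mathfrak n\cap\mathfrak b^3]$ is central and lies in $\mathfrak b^3$, so it vanishes.

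Let $\mathfrak n$ be the nilradical of $\mathfrak g$. By (d), $\mathfrak n\cap\mathfrak g^3$ is an abelian ideal, and by (b) it commutes with $\mathfrak s$. It contains $[\mathfrak s,\mathfrak r]$, because $[\mathfrak s,\mathfrak r]=[\mathfrak s,[\mathfrak s,\mathfrak r]]$. The same equality then gives $[\mathfrak s,\mathfrak r]=0$. So $\mathfrak g=\mathfrak s\oplus\mathfrak r$, and we treat the summands separately.

Take a Cartan subalgebra $\mathfrak h$ of $\mathfrak r$, with Fitting decomposition $\mathfrak r=\mathfrak h\oplus V$ as vector spaces and $[\mathfrak h,V]=V$. Then $V\subset\mathfrak n\cap\mathfrak r^3$, so $V$ is an abelian ideal. By (a), $\mathfrak h$ has step at most two. By (b), it acts on $V$ by commuting operators.

For a dense set of $x\in\mathfrak h$, the operator $ad_x|_V$ is invertible. By (c) its square is diagonalizable over $\mathbb R$, so the operator itself is diagonalizable over $\mathbb C$. Hence $\mathfrak h$ acts diagonalizably on $V\otimes\mathbb C$. Each weight $\lambda$ has $\lambda(x)^2$ real for all $x$, so it is real or purely imaginary.

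Thus $V$ is a sum of lines on which $\mathfrak h$ acts by scaling and planes on which it acts by rotation. Each line gives a homomorphism from $\mathfrak r$ to the triangular subalgebra of $\mathfrak{sl}(2,\mathbb R)$, and each plane gives one to $\mathfrak{se}(2)$. Together with $\mathfrak r\to\mathfrak h$, these maps are jointly injective. So $\mathfrak r\in\mathcal C_3$.

Finally, consider a noncompact simple ideal of $\mathfrak s$. Write its restricted root decomposition as $\mathfrak n_-\oplus\mathfrak m\oplus\mathfrak a\oplus\mathfrak n_+$. Applying (d) to $\mathfrak a\oplus\mathfrak n_+$ shows that $\mathfrak n_+$ is abelian.

For regular $a\in\mathfrak a$ and $m\in\mathfrak m$, the eigenvalues of $ad_{a+m}$ on $\mathfrak n_+$ are $\alpha(a)+i\theta$. Here $\alpha(a)\ne0$ is real and $i\theta$ is an eigenvalue of the semisimple operator $ad_m$. By (c), $\theta=0$. So $\mathfrak m$ commutes with $\mathfrak n_+$ and, by the Cartan involution, with $\mathfrak n_-$.

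These two subalgebras generate the simple ideal, so $\mathfrak m=0$ and the ideal is split. A split simple algebra of rank at least two has two simple roots whose sum is a root, which makes $\mathfrak n_+$ nonabelian. The ideal is therefore $\mathfrak{sl}(2,\mathbb R)$. ∎

### C. Derivatives of a Quadratic Form on a Compact Simple Group

We allow complex coefficients, since one can take real and imaginary parts at the end. A compact simple Lie algebra contains a copy of $\mathfrak{su}(2)$. In it, let $H=e_{21}-e_{12}$. The eigenvalues of $ad_H$ lie in $i\mathbb Z$. Let $\mathcal R$ be the field of rational functions of $e^{it}$, over which $1,t,t^2$ are linearly independent.

We first show that every element of $\mathcal W=\sum_j\mathcal Ux_j$ restricts on $x=tH$ to an element of $\mathcal R+t\mathcal R$. The coordinates of $x=\log g$ are linear functions of

$$
ad_x=\frac1{2\pi i}\oint\log\zeta\;(\zeta-Ad_g)^{-1}d\zeta.
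$$

Lie derivatives of the resolvent are sums of products of resolvents, $Ad_g$ and constant matrices. At $g=\exp(tH)$ their entries are rational in $\zeta$ and $e^{it}$, with poles at points $\zeta=e^{imt}$, $m\in\mathbb Z$. At these points $\log\zeta=imt$, and all derivatives of $\log\zeta$ are rational. The residue theorem proves the claim.

Now let $g\in SU(2)$ have lower-left entry $b$ and half-trace $\omega=\cos s$. The lower-left entry of $\log g$ is $bs/\sin s$. Extend this entry to a linear function on $\mathfrak g$, and let $\psi$ be its square.

The complex derivative $E=E_{e_{12}}$ is tangent to the subgroup and satisfies $Eb=0$ and $E\omega=-b/2$. On the subgroup, therefore,

$$
E^j\psi=\left(-\tfrac12\right)^jb^{j+2}\,\frac{d^j}{d\omega^j}\frac{s^2}{1-\omega^2}.
$$

At $g=\exp(tH)$ with small $t>0$, we have $s=t$, $b=\sin t$ and $ds/d\omega=-1/\sin t$. So $E^j\psi$ restricts to an element of $\mathcal R+t\mathcal R+t^2\mathcal R$. Its coefficient of $t^2$ is

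$$
\left(-\tfrac12\right)^j\sin^{j+2}t\;\frac{d^j}{d\omega^j}\frac1{1-\omega^2}\bigg|_{\omega=\cos t}.
$$

As $t\to0$, this is asymptotic to a nonzero multiple of $t^{-j}$. The functions $E^j\psi$ are therefore linearly independent modulo $\mathcal W$. ∎
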